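# Adaptive Module Design for Finding the Weakest of Many Correlated Gaussian Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator session can test only some of the $M$ available modules, and its purpose is to expose the pilot's lowest score. We ask how many tests this takes. Scores are jointly Gaussian with known means and covariance, modules are chosen adaptively, and the examiner holds an earlier record with correlation $\rho<1$ to the present scores. We prove that independent modules are asymptotically the least favorable case. If no two modules are near duplicates, then for fixed $\rho>0$, $M^{1-\rho^2+o(1)}$ tests find the exact weakest module with probability tending to one, whatever the means and correlations. Independent modules need that many. Thompson sampling attains the bound. Indeed, on every instance without near duplicates, it matches the best adaptive policy using $O(\ln^4 M)$ times as many tests, up to an arbitrarily small constant loss in success probability. For unrestricted covariances and $M^s$ tests, $s\le 1-\rho^2$, the worst-case regret is asymptotically the fraction $1-\rho\sqrt{1-s}-\sqrt{(1-\rho^2)s}$ of the Gaussian width. Adaptivity is essential: for each $s<1$, some instances without near duplicates defeat every session of $M^s$ modules fixed in advance.

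**Key words:** module design, correlated Gaussian scores, Thompson sampling, screening, simulation optimization

## 1. Background

Time on a Full Flight Simulator is scarce, so a recurrent assessment covers a small part of the module pool. The study *Module Design for Pilots Training with Full Flight Simulator* (Anonymous n.d.) models a pilot's scores as a correlated Gaussian vector and chooses modules to make the expected lowest observed score as small as possible. It compares the chosen set with the best set of the same size. Behind that comparison is a more basic question: how large must a session be to reveal the pilot's actual weakest module?

Without information about the individual, almost the whole pool may be needed. A recurrent assessment, however, comes with a history. We model it as a record that has correlation $\rho$ with the present scores, and we let each test depend on the results of earlier ones.

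Consider first independent, identically distributed scores. The weakest module lies about $\sqrt{2\ln M}$ standard deviations below the mean. Its recorded score lies about $\rho\sqrt{2\ln M}$ below, and about $M^{1-\rho^2}$ modules look at least as bad in the record. Testing this shortlist is essentially optimal. With only $M^s$ tests, the lowest score found is a fraction

$$c(\rho,s)=\begin{cases}\rho\sqrt{1-s}+\sqrt{(1-\rho^2)s},& s\le 1-\rho^2,\\ 1,& s>1-\rho^2\end{cases}\tag{1}$$

as far below the mean as the true minimum. Table 1 gives some limiting values.

**Table 1** The value of a record as $M\to\infty$

| Correlation $\rho$ | Tests to find the weakest module | Fraction with one test | Fraction with $M^{0.1}$ tests |
|---|---|---|---|
| 0.5 | $M^{0.75}$ | 0.500 | 0.748 |
| 0.7 | $M^{0.51}$ | 0.700 | 0.890 |
| 0.9 | $M^{0.19}$ | 0.900 | 0.992 |

Correlation between modules invalidates this calculation. Many modules can be nearly tied because they draw on the same skills. We show that a shortlist may then need almost the whole pool, on the exponential scale, even when the record is accurate.

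Our main result is that adaptive testing restores the values in Table 1 as worst-case guarantees.

1. When no two modules are near duplicates, Thompson sampling needs only polylogarithmically more tests than the best policy for the given instance, up to a small loss in success probability (Theorem 1).
2. Under the same condition, it finds the weakest module with $M^{1-\rho^2+o(1)}$ tests, and this exponent is optimal (Theorem 2).
3. For arbitrary means and covariances, formula (1) gives the asymptotic minimax regret at every budget (Theorem 3).

The main difficulty is that the tests are selected using the record. The part of a score that remains uncertain after testing therefore depends on the record, and concentration bounds for fixed Gaussian directions do not apply to it. We construct designs for which this part is nearly a fixed vector once the identity of the weakest module is given.

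Section 2 reviews related works, and Section 3 states the problem. Section 4 treats Thompson sampling. Section 5 develops the staged policy behind the sharp exponent. Section 6 treats single-round designs, and Section 7 concludes. Proofs are in the Online Appendix.

## 2. Related works

We discuss four lines of work.

**Subset selection.** Anonymous (n.d.) obtains a $1-1/e$ guarantee for correlated Gaussian scores through submodularity. For independent scores, Chen et al. (2016) and Mehta et al. (2020) give approximation schemes. These results concern sets fixed in advance, and their benchmark is the best set of equal size.

**Screening.** Selection through a correlated proxy goes back at least to Cochran (1951). It also underlies ordinal optimization (Ho et al. 1992) and the study of maxima of concomitants (Nagaraja and David 1994). The calculation for independent modules is of this classical kind. Our contribution is the matching guarantee under dependence.

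**Gaussian process optimization.** Frazier et al. (2009) and Xie et al. (2016) design sequential experiments with correlated normal beliefs. The regret bounds of Srinivas et al. (2010), de Freitas et al. (2012) and Iwazaki (2025) depend on the kernel through information gain, smoothness or dimension. Addario-Berry and Maillard (2020) determine a search threshold for a class of tree-structured covariances.

The closest result we know is that of Wüthrich et al. (2021). For a centered Gaussian vector with any covariance, they show that $m$ adaptive evaluations attain, to leading order, the fraction $\sqrt{\ln m/\ln M}$ of the expected maximum. This is the case $\rho=0$ of (1), for which we claim no novelty. That fraction approaches one only when $m=M^{1-o(1)}$.

**Thompson sampling.** The rule is due to Thompson (1933). Russo and Van Roy (2016) bound its regret by information-theoretic means. Russo and Van Roy (2018) give examples in which it is far from optimal because it ignores informative actions. Theorem 1 shows that, in our Gaussian identification problem, such actions save at most a polylogarithmic factor when there are no near duplicates.

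Our proofs borrow several tools: resampling the coordinates an algorithm has read (O'Donnell et al. 2005), perturbing a Gaussian field to study its near maximizers (see Chatterjee 2014), the trace decrement of randomly pivoted Cholesky (Chen et al. 2025), iterative reweighting (Clarkson 1995), Maurey's sampling argument (Pisier 1981), and the Schwarz inequality of Kadison (1952).

## 3. Problem formulation

There are $M\ge3$ modules. For $0\le\rho<1$ and $\bar\rho=\sqrt{1-\rho^2}$, the score vector is

$$Y=\mu+\rho\,\xi+\bar\rho\,\zeta,\qquad \xi,\zeta\ \text{independent }\mathcal N(0,\Lambda).\tag{2}$$

Thus $Y\sim\mathcal N(\mu,\Lambda)$. The examiner knows $\mu$, $\Lambda\neq0$, $\rho$ and the *record* $\xi$. Testing module $j$ reveals $Y_j$.

A policy may randomize and may use all earlier results. A *round* is a batch of tests chosen together. A policy *finds the weakest module* if it tests a minimizer of $Y_j$.

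Let $\sigma^2=\max_j\Lambda_{jj}$. We call $\Lambda$ **$r$-separated** if

$$\operatorname{Var}(Y_i-Y_j)\ge r^2\sigma^2\quad\text{for all } i\ne j.$$

This is what we mean by having no near duplicates. With equal variances, it says that all correlations are at most $1-r^2/2$. The matrix may be singular.

Define the Gaussian width $w=\mathbb E\max_j\zeta_j$, and put

$$R_c=\mathbb E\min_j(\mu_j+c\,\zeta_j).$$

The *regret* of a policy with tested set $S$ is $\mathbb E\min_{j\in S}Y_j-R_1$. When the means are equal, $w$ is the expected distance from the common mean to the lowest score.

## 4. A Thompson Sampling Algorithm for Finding the Weakest Module

### 4.1. Model Formulation

We work with the normalized deficits

$$F_j=-Y_j/\sigma=\nu_j+\langle a_j,\rho X+\bar\rho W\rangle,\qquad |a_j|\le1.$$

Here $X$ and $W$ are independent standard Gaussian vectors in the span of the $a_j$. The record determines $X$, and testing $j$ reveals $\langle a_j,W\rangle$. Separation means $|a_i-a_j|\ge r$.

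Write $L=\ln M$, let $I$ be the maximizer of $F_j$, and let $P_V$ be the orthogonal projection onto a subspace $V$. If $V$ is spanned by the tested vectors, then $P_VW$ is known and $P_{V^\perp}W$ is conditionally standard Gaussian on $V^\perp$.

### 4.2. The Algorithm

**Algorithm 1** Thompson sampling

1. Draw $\widetilde Y$ from the conditional law of $Y$ given the record and all results so far.
2. Test the module that minimizes $\widetilde Y_j$. A repeated test counts toward the budget.
3. Repeat until the budget is spent.

Each step needs one conditional Gaussian sample. No expected minimum is computed.

### 4.3. Bounds on the number of tests

The first bound is nonasymptotic and holds instance by instance.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\Lambda$ be $r$-separated, $r>0$, and let $0<\epsilon<1/2$. Suppose that some policy with at most $m$ tests finds the weakest module with probability $p$. Then Algorithm 1 finds it with probability at least $p-\epsilon$ whenever its budget is at least*

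$$C\,m\,(r\epsilon)^{-8}\ln^4(M/\epsilon).$$

The second bound identifies the worst case.

**Theorem 2.** *Fix $\rho\in(0,1)$, $r>0$ and $\epsilon>0$, and let $M\to\infty$.*

1. ***Upper bound:*** *With $\lceil M^{1-\rho^2+\epsilon}\rceil$ tests, Algorithm 1 finds the weakest module with probability tending to one, uniformly over all $\mu$ and all $r$-separated $\Lambda$.*
2. ***Lower bound:*** *For independent, identically distributed scores, every policy with at most $M^{1-\rho^2-\epsilon}$ tests finds it with probability tending to zero.*

By Theorem 1, the upper bound follows once we exhibit any policy with the right exponent. The next section constructs one.

## 5. Design of a Staged Screening Policy

### 5.1. Ridge Designs and Their Stability

A vector $z\in\mathbb R^M$ gives module $j$ the weight $M^{z_j}$. For a scalar $h$, $z+h$ means that $h$ is added to every coordinate. Define

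$$S_z=\sum_jM^{z_j}a_ja_j^\top,\qquad G_z=(\mathrm{Id}+S_z)^{-1},\qquad Q_z(v)=\langle v,G_zv\rangle.$$

The quantity $Q_z(v)$ is a proxy for the variance of $\langle v,W\rangle$ left by the design. It is nonincreasing in $z$, and

$$|G_zv|^2\le Q_z(v)\le|v|^2,\qquad Q_z(a_j)\le M^{-z_j}.$$

The following lemma says that the logarithm of a design is stable, with no dependence on the dimension.

**Lemma 1.** *Let $\phi_1,\dots,\phi_M$ be $\ell$-Lipschitz functions, and put $B(x)=\mathrm{Id}+\sum_je^{\phi_j(x)}a_ja_j^\top$. Let $x,x'$ be independent standard Gaussian vectors, each conditioned on the same convex set of positive measure. Then, for every $v$,*

$$\mathbb E\big|(\ln B(x)-\ln B(x'))v\big|^2\le2\ell^2|v|^2.$$

We will have $\ell=O(\sqrt L)$, while the logarithm ranges over an interval of length of order $L$. After normalization, its fluctuations vanish.

### 5.2. The Staged Policy

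Fix an integer $K\ge2$ and exponents $0\le s\le1-\rho^2$ and $s\le s'\le1$. Put

$$\kappa=1/K,\quad\delta=\kappa^2,\quad N=2K^2,\quad\eta=L^{-1/2},\quad\tau_k=1-k\kappa,\quad n=\lceil M^{s'}\rceil.$$

**The target.** Let $\alpha=\sqrt{1-s}$, $\beta=\sqrt s$ and $c=\rho\alpha+\bar\rho\beta=c(\rho,s)$. For a pilot $x=(X,W)$, let $J(x)$ be the smallest index attaining

$$\max_j\{\nu_j+c\langle a_j,\alpha X+\beta W\rangle\}.\tag{3}$$

Let $\theta$ be the expectation of (3), and let $\hat\theta$ be its value for one independently simulated pilot. When $s=1-\rho^2$, the target $J$ is the weakest module.

**Anchors and gates.** At stage $k=0,\dots,K-2$, module $j$ has an *anchor* $d_j^k$, constructed below. The anchor is the part of $a_j$ that we expect to have learned if $j$ is the target. The remainder $b_j^k=a_j-d_j^k$ will satisfy $|b_j^k|^2\le\tau_k$. The optimistic deficit of module $j$ is

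$$u_j^k(x)=\nu_j+\rho\langle a_j,X\rangle+\bar\rho\langle d_j^k,W\rangle+\bar\rho\,|b_j^k|\sqrt{2sL}.$$

Define two soft indicators and a gate by

$$g_z(v,\tau)=\delta^{-1}\operatorname{Leb}\{h\in[0,\delta]:Q_{z+h}(v)\le\tau\},$$

$$\psi(t)=\min\Big\{1,\ \Big(2+\frac{t-\hat\theta}{\delta\sqrt L}\Big)_+\Big\},\qquad A_j^k(z,u)=\min\{g_z(d_j^k,\eta),\ \psi(u_j)\}.$$

The gate is open when the anchor has been learned and the module still looks weak enough.

**Reweighting.** For $k\le K-3$, define a map $\mathcal T_k(z,u)$ as follows. Start from $y^0=z+\delta$ and set

$$y_j^{l+1}=y_j^l+\delta\min\{A_j^k(z,u),\ 1-g_{y^l}(a_j,\tau_{k+1})\},\qquad 0\le l<N.\tag{4}$$

Then let $\mathcal T_k(z,u)=y^N+3\delta$. Weight is added to open modules whose variance proxy is still large.

**Construction of the anchors.** Start from $d_j^0=0$ and $z^0(x)\equiv-1$. Given the anchors of stage $k$, define the *ideal design*

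$$z^{k+1}(x)=\mathcal T_k(z^k(x),u^k(x)).$$

Simulate $M^2$ fresh pilots. Let $x^j$ be the first whose target is $j$, or $x^j=0$ if there is none. Put

$$H_z=\frac1\delta\int_\delta^{2\delta}(\mathrm{Id}-G_{z-h})\,dh=\frac{\ln(\mathrm{Id}+S_{z-\delta})-\ln(\mathrm{Id}+S_{z-2\delta})}{\delta L}.\tag{5}$$

Let $d_j^{k+1}$ be the point nearest to $H_{z^{k+1}(x^j)}a_j$ in the ball with center $a_j$ and radius $\sqrt{\tau_{k+1}}$. Since $0\preceq H_z\preceq\mathrm{Id}$, we have $|d_j^{k+1}|\le1$. The anchors are independent of the real pilot.

The ideal design depends on $W$, which is not observed. The policy follows it using only test results.

**Algorithm 2** Staged screening

Set $\hat z^0\equiv-1$. For $k=0,\dots,K-2$:

1. Test at most $8L\sum_jM^{\hat z_j^k+\delta}$ modules, so that the span $V_k$ of all tested vectors satisfies $|P_{V_k^\perp}d_j^k|^2\le2Q_{\hat z^k+\delta}(d_j^k)$ for every $j$. Lemma EC.2 provides such a set.
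2. Compute $\hat u^k=u^k(X,P_{V_k}W)$ and the candidate set $\mathcal C_k=\{j:A_j^k(\hat z^k,\hat u^k)>0\}$.
3. Without testing, greedily choose *pivots* $j_1,j_2,\ldots\in\mathcal C_k$, allowing repetitions. Each $a_{j_l}$ must have squared distance at least $\tau_{k+2}$ from $V_k+\operatorname{span}(a_{j_1},\dots,a_{j_{l-1}})$. If $n$ pivots are reached, stop and return $k$, $\mathcal C_k$ and the pivots.
4. If $k<K-2$, set $\hat z^{k+1}=\mathcal T_k(\hat z^k,\hat u^k)$.

**Proposition 1.** *For $M$ sufficiently large in terms of $K$, Algorithm 2 makes at most $M^{s'+6\kappa}-n$ tests in at most $K-1$ rounds. With probability $1-o(1)$, it stops at a stage $k$ at which:*

*(a) $J\in\mathcal C_k$;*

*(b) every $j\in\mathcal C_k$ has $F_j\ge\theta-5\sqrt{\tau_kL}$;*

*(c) some pivot $j$ has $F_j\ge\theta-11\sqrt{\kappa L}+\bar\rho\sqrt{\tau_{k+2}L}\,(\sqrt{2s'}-\sqrt{2s})$.*

*The $o(1)$ term depends only on $K$ and $M$. No separation is assumed.*

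### 5.3. Regret bounds

Testing the pivots gives the full trade-off between budget and regret.

**Theorem 3.** *Let $1\le m\le M$, $s=\ln m/\ln M$ and $c=c(\rho,s)$.*

1. ***Upper bound:*** *For every $\epsilon\in(0,1)$ there is $M_0(\epsilon)$ such that the following holds for $M\ge M_0(\epsilon)$ and all $\mu,\Lambda,\rho,m$. Some policy with at most $m$ tests and $O(\epsilon^{-4})$ rounds satisfies*
$$\mathbb E\min_{j\in S}Y_j\le R_c+\epsilon w.$$
2. ***Lower bound:*** *For independent, identically distributed scores, every policy with at most $m$ tests satisfies $\mathbb E\min_{j\in S}Y_j\ge R_c-C\sigma$, where $C$ is universal.*

*Consequently, as $M\to\infty$,*

$$\sup_{\mu,\Lambda:\,w>0}\ \inf_{\text{policies}}\ \frac{\text{regret}}{w}=1-c(\rho,s)+o(1).$$

## 6. Comparison with Single-Round Designs

A single-round design may use the record but must choose all its modules together. This class contains every fixed subset and every shortlist.

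**Theorem 4.** *Fix $\rho\in[0,1)$ and $s\in[0,1)$. There are $r>0$ and a sequence of $r$-separated instances with $M\to\infty$, equal means and equal variances, for which the following holds. Every single-round design with at most $M^s$ tests finds the weakest module with probability $o(1)$ and has regret at least $(r^2/2-o(1))w$.*

For $\rho=0.9$, for example, there are instances on which every shortlist of $M^{0.99}$ modules fails, while Algorithm 1 succeeds with $M^{0.2}$ tests.

## 7. Conclusion

With adaptive testing, correlation between modules does not worsen the asymptotic worst-case value of a record. When there are no near duplicates, Thompson sampling attains the optimal exponent for exact identification.

The results assume a known Gaussian model and exact test results. The proofs of Theorems 2 and 3 give very slow convergence in $M$, so they determine limits and do not prescribe session sizes for a pool of practical size. We have not shown that the exponent $1-\rho^2$ holds for exact identification when near duplicates are allowed.

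## References

Addario-Berry L, Maillard P (2020) The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning* 2(1):77–101.

Anonymous (n.d.) Module design for pilots training with Full Flight Simulator. Manuscript submitted to *Operations Research*.

Brascamp HJ, Lieb EH (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22(4):366–389.

Chatterjee S (2014) *Superconcentration and Related Topics* (Springer).

Chen W, Hu W, Li F, Li J, Liu Y, Lu P (2016) Combinatorial multi-armed bandit with general reward functions. *Advances in Neural Information Processing Systems* 29.

Chen Y, Epperly EN, Tropp JA, Webber RJ (2025) Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics* 78(5):995–1041.

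Clark CE (1961) The greatest of a finite set of random variables. *Operations Research* 9(2):145–162.

Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42(2):488–499.

Cochran WG (1951) Improvement by means of selection. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 449–470.

de Freitas N, Smola A, Zoghi M (2012) Exponential regret bounds for Gaussian process bandits with deterministic observations. *International Conference on Machine Learning*.

Frazier P, Powell W, Dayanik S (2009) The knowledge-gradient policy for correlated normal beliefs. *INFORMS Journal on Computing* 21(4):599–613.

Ho YC, Sreenivas RS, Vakili P (1992) Ordinal optimization of DEDS. *Discrete Event Dynamic Systems* 2(1):61–88.

Iwazaki S (2025) Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006.

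Kadison RV (1952) A generalized Schwarz inequality and algebraic invariants for operator algebras. *Annals of Mathematics* 56(3):494–503.

Ledoux M, Talagrand M (1991) *Probability in Banach Spaces* (Springer).

Mehta A, Nadav U, Psomas A, Rubinstein A (2020) Hitting the high notes: Subset selection for maximizing expected order statistics. *Advances in Neural Information Processing Systems* 33.

Nagaraja HN, David HA (1994) Distribution of the maximum of concomitants of selected order statistics. *Annals of Statistics* 22(1):478–494.

O'Donnell R, Saks M, Schramm O, Servedio RA (2005) Every decision tree has an influential variable. *IEEE Symposium on Foundations of Computer Science*, 31–39.

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Russo D, Van Roy B (2016) An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17(68):1–30.

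Russo D, Van Roy B (2018) Learning to optimize via information-directed sampling. *Operations Research* 66(1):230–252.

Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *International Conference on Machine Learning*.

Thompson WR (1933) On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25(3–4):285–294.

Wüthrich M, Schölkopf B, Krause A (2021) Regret bounds for Gaussian-process optimization in large domains. *Advances in Neural Information Processing Systems* 34.

Xie J, Frazier PI, Chick SE (2016) Bayesian optimization via simulation with pairwise sampling and correlated prior beliefs. *Operations Research* 64(2):542–559.

# Online Appendix

We use the following standard facts. Throughout, $\Gamma$ denotes a fresh standard Gaussian vector.

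**(G1)** For $|v|\le1$ and $t\ge0$, $\Pr(\langle v,\Gamma\rangle>t)\le\frac12e^{-t^2/2}$. For $n$ such vectors, $\mathbb E\max_j\langle v_j,\Gamma\rangle\le\sqrt{2\ln n}$. If they are orthonormal, this expectation is at least $\sqrt{2\ln n}-C$.

**(G2)** A standard Gaussian measure conditioned on a convex set satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ for Lipschitz $f$ (Brascamp and Lieb 1976). In particular, $\operatorname{Var}\max_j(\nu_j+\langle v_j,\Gamma\rangle)\le\max_j|v_j|^2$.

**(G3)** Sudakov's inequality: there is a universal $c_0\in(0,1]$ such that $n$ vectors at pairwise distance at least $r$ satisfy $\mathbb E\max_j\langle v_j,\Gamma\rangle\ge c_0r\sqrt{\ln n}$ (Ledoux and Talagrand 1991, Chapter 3).

**(G4)** If $V$ is the span of adaptively tested vectors, then $P_{V^\perp}W$ is conditionally standard Gaussian on $V^\perp$. This follows by induction on the tests. Conditioning $e^{\langle v,W\rangle-|v|^2/2}$ on the history then gives, for fixed $v$,

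$$\mathbb E\exp\big(\langle P_Vv,W\rangle-|P_Vv|^2/2\big)=1.$$

**(G5)** Let $\Theta(c)=\mathbb E\max_j(\nu_j+c\langle a_j,\Gamma\rangle)=-R_c/\sigma$. For $c'\ge c\ge0$,

$$\Theta(c')\le\Theta(c)+(c'-c)\,w/\sigma.$$

Since $w/\sigma\le\sqrt{2L}$, it follows that $\Theta(\sqrt{1+h^2})\le\Theta(1)+h^2\sqrt{L/2}$.

## EC.1. Proof of Theorem 1

Condition on the record, absorb it into the means, and divide the deficits by $\bar\rho$. We may then assume $F_j=\nu_j+\langle a_j,W\rangle$. The conclusion can be averaged over the record at the end.

**Lemma EC.1.** *Every random index $J$, jointly distributed with $W$, satisfies*

$$r^2\Pr(J\ne I)^2\le18\sqrt L\;\mathbb E[F_I-F_J].$$

*Proof.* Let $D=\mathbb E|a_I-a_J|$, so that $D\ge r\Pr(J\ne I)$. For $h\ge0$,

$$\max_j(F_j+h\langle a_j,\Gamma\rangle)\ge F_J+h\max\{\langle a_I,\Gamma\rangle,\langle a_J,\Gamma\rangle\}.$$

The last maximum has conditional mean $|a_I-a_J|/\sqrt{2\pi}$ (Clark 1961). Taking expectations and using (G5) gives

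$$\mathbb E[F_I-F_J]\ge hD/\sqrt{2\pi}-h^2\sqrt{L/2}.$$

Optimizing over $h$ yields $D^2\le4\pi\sqrt{2L}\,\mathbb E[F_I-F_J]$, and $4\pi\sqrt2<18$. ∎

Put $\lambda=\sqrt{2\ln(4M/\epsilon)}$, $T=\lceil m(24\lambda/(r\epsilon))^8\rceil$ and $\Delta=(m/T)^{1/4}$. Then

$$6\lambda\sqrt\Delta/r\le\epsilon/4,\qquad 1/T\le\epsilon/4.\tag{EC.1}$$

We show that $2T$ tests suffice.

**(a) A time at which the posterior is diffuse.** Let $\mathcal F_t$ and $V_t$ be the history and the tested span after $t$ steps. Put

$$\bar a_j^t=P_{V_t^\perp}a_j,\qquad \Sigma_t=\mathbb E[\bar a_I^t(\bar a_I^t)^\top\mid\mathcal F_t].$$

Given $\mathcal F_t$, the next test $J_{t+1}$ is an independent copy of $I$. Projecting out a vector of norm at most one gives

$$\mathbb E\big[|\bar a_I^t|^2-|\bar a_I^{t+1}|^2\mid\mathcal F_t\big]\ge\mathbb E\big[\langle\bar a_I^t,\bar a_{J_{t+1}}^t\rangle^2\mid\mathcal F_t\big]=\operatorname{tr}\Sigma_t^2.$$

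Summing shows that some deterministic $t<T$ has $\mathbb E\operatorname{tr}\Sigma_t^2\le1/T$. Fix this $t$ and write $\bar a_j=\bar a_j^t$.

**(b) The competing policy learns little more.** Run the competing policy on the same pilot with independent randomization. Let $U$ be the projection onto $V_t^\perp$ of the span it tests, so that $\dim U\le m$.

Let $W'$ be an independent copy of $W$. Put $W^*=W+P_U(W'-W)$, and let $J$ be the maximizer of $F_j(W^*)$. By (G4), conditional on both histories, $W^*$ has the law of $W$ given $\mathcal F_t$. Hence, given $\mathcal F_t$, the index $J$ is independent of $U$ and distributed as $I$. Therefore

$$\mathbb E|P_Ua_J|^2=\mathbb E\operatorname{tr}(P_U\Sigma_t)\le\mathbb E\sqrt{m\operatorname{tr}\Sigma_t^2}\le\Delta^2.\tag{EC.2}$$

Also $\mathbb EF_J(W^*)=\mathbb EF_I(W)$, so

$$\mathbb E[F_I-F_J]=\mathbb E\langle P_Ua_J,W'-W\rangle.$$

Apply (G4) conditionally on $\mathcal F_t$. For each fixed $j$ and $h>0$,

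$$\mathbb E\exp\big(h\langle P_Ua_j,W'-W\rangle-h^2|P_Ua_j|^2\big)=1.$$

Summing over $j$ and using Jensen's inequality gives $\mathbb E[F_I-F_J]\le h\Delta^2+L/h$. With $h=\sqrt L/\Delta$, this is $2\Delta\sqrt L$. Lemma EC.1 and (EC.1) now give $\Pr(J\ne I)\le\epsilon/4$.

**(c) The weakest module is predictable at time $t$.** Let $\hat F_j=\mathbb E[F_j\mid\mathcal F_t]$, and let $J^*$ maximize $\hat F_j-\lambda|\bar a_j|$. Let $\mathcal E$ be the event that:

- the competitor tests $I$;
- $J=I$;
- $|F_j-\hat F_j|\le\lambda|\bar a_j|$ for every $j$.

By part (b) and (G1), $\Pr(\mathcal E)\ge p-\epsilon/2$. On $\mathcal E$ we have $\bar a_I\in U$, and so

$$F_I-F_{J^*}\le2\lambda|\bar a_I|=2\lambda|P_Ua_J|.$$

Apply Lemma EC.1 to the index that equals $J^*$ on $\mathcal E$ and $I$ elsewhere. With (EC.2), this gives

$$\Pr(\mathcal E,\ J^*\ne I)\le6\lambda\sqrt\Delta/r\le\epsilon/4.$$

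Thus $\Pr(J^*=I)\ge p-3\epsilon/4$.

**(d) A predictable module is tested.** For $v\ge t$, let $\mathcal B_v$ be the event that $J^*$ is not tested in steps $t+1,\dots,v$. The sampling rule gives

$$\Pr(\mathcal B_v,\ I=J^*)=\Pr(\mathcal B_v,\ J_{v+1}=J^*).$$

The events on the right are disjoint as $v$ varies, and the left side is nonincreasing in $v$. Hence $\Pr(\mathcal B_{t+T},\ I=J^*)\le1/T\le\epsilon/4$. This proves the theorem. ∎

## EC.2. Proof of Lemma 1

At almost every $x$, the derivative of the matrix logarithm is

$$\partial_i\ln B=\sum_j(\partial_i\phi_j)E_j,\qquad E_j=e^{\phi_j}\int_0^\infty(B+t\,\mathrm{Id})^{-1}a_ja_j^\top(B+t\,\mathrm{Id})^{-1}dt.$$

The matrices $E_j$ are positive semidefinite, and $\sum_jE_j=\mathrm{Id}-B^{-1}\preceq\mathrm{Id}$. For a unit vector $e$ and scalars $t_j$, Cauchy–Schwarz gives

$$\Big\langle e,\sum_jt_jE_jv\Big\rangle^2\le\sum_j\langle e,E_je\rangle\sum_jt_j^2\langle v,E_jv\rangle\le\sum_jt_j^2\langle v,E_jv\rangle.$$

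It follows that

$$\sum_i|(\partial_i\ln B)v|^2\le\sum_j|\nabla\phi_j|^2\langle v,E_jv\rangle\le\ell^2|v|^2.$$

Apply (G2) to each coordinate of $(\ln B(x))v$ and sum. Passing to two independent copies doubles the bound. ∎

## EC.3. Proof of Proposition 1

**Lemma EC.2.** *For any $z$ and any vectors $d_1,\dots,d_M$, there is a set of at most $8L\sum_iM^{z_i}$ modules whose span $V$ satisfies $|P_{V^\perp}d_j|^2\le2Q_z(d_j)$ for every $j$.*

*Proof.* Write $\omega_i=M^{z_i}$ and select each $i$ independently with probability $\pi_i=\min(1,\omega_i)$. Fix $d$ and put $v=G_zd$, so that $d=v+S_zv$.

The sum of $(\omega_i/\pi_i)\langle a_i,v\rangle a_i$ over the selected $i$ has mean $S_zv$. Its total variance is at most $\sum_i\omega_i\langle a_i,v\rangle^2$. The expected squared distance from $d$ to the selected span is therefore at most

$$|v|^2+\langle v,S_zv\rangle=Q_z(d).$$

By Markov's inequality, the required bound for $d$ holds with probability at least $1/2$.

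Take the union of $\lceil3L\rceil$ independent selections. It fails for some $d_j$ with probability at most $M2^{-3L}\le1/3$. Its size exceeds $2\lceil3L\rceil\sum_i\omega_i$ with probability at most $1/2$. Since $2\lceil3L\rceil\le8L$, a suitable set exists. ∎

**Lemma EC.3.** *For $D=\max\{\|z-z'\|_\infty,\ \|u-u'\|_\infty/\sqrt L\}$,*

$$|A_j^k(z,u)-A_j^k(z',u')|\le D/\delta,\qquad\|\mathcal T_k(z,u)-\mathcal T_k(z',u')\|_\infty\le2^ND.$$

*Moreover, if $z\ge-1$, $A_j^k(z,u)=1$ and $z^+=\mathcal T_k(z,u)$, then*

$$|a_j-H_{z^+}a_j|^2\le\tau_{k+1},\qquad Q_{z^+}(H_{z^+}a_j)\le M^{-\delta}.$$

*Proof.* The set $\{h\in\mathbb R:Q_{z+h}(v)\le\tau\}$ is closed upward. By monotonicity, replacing $z$ by $z'$ moves its lower endpoint by at most $\|z-z'\|_\infty$. Thus $g_z$ is $(1/\delta)$-Lipschitz in $z$, which gives the first bound. In (4), a discrepancy of at most $2^lD$ becomes at most $2^{l+1}D$. This gives the second bound.

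Suppose that $A_j^k=1$. If $g_{y^l}(a_j,\tau_{k+1})>0$ for some $l$, then $Q_{y^N+\delta}(a_j)\le\tau_{k+1}$. Otherwise $y_j^N\ge-1+N\delta=1$, so $Q_{y^N+\delta}(a_j)\le1/M\le\tau_{k+1}$ for large $M$. In both cases, (5) and convexity give

$$|a_j-H_{z^+}a_j|^2\le Q_{z^+-2\delta}(a_j)\le\tau_{k+1}.$$

On an eigenvector of $S_{z^+}$ with eigenvalue $t$, the eigenvalue of $H_{z^+}$ is at most $\min(1,M^{-\delta}t)$. Its square divided by $1+t$ is at most $M^{-\delta}$. This proves the last bound. ∎

Below, "with high probability" means with probability $1-o(1)$ for fixed $K$. There are fewer than $K$ stages, so we may take union bounds over them. For the probability estimates, we define $V_k$, $\hat z^k$ and $\mathcal C_k$ at all stages by ignoring the stopping instruction. We omit the superscript $k$ when it is clear.

**(a) The target's gate is open in the ideal design.** We claim that, with high probability,

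$$A_J^k(z^k(x),u^k(x))=1\quad\text{for every }k.\tag{EC.3}$$

First consider $\psi$. The vectors $Z=\alpha X+\beta W$ and $Z'=\alpha W-\beta X$ are independent and standard Gaussian. They satisfy

$$W=\beta Z+\alpha Z',\qquad\rho X+\bar\rho W=cZ+(\bar\rho\alpha-\rho\beta)Z'.$$

The target $J$ depends only on $Z$, and the $b_j$ are independent of $x$. By (G1) and (G2), the following hold with high probability:

- $\langle b_j,Z\rangle\le|b_j|\sqrt{2L}+L^{1/4}$ for every $j$;
- $|\langle a_J,Z'\rangle|$ and $|\langle b_J,Z'\rangle|$ are at most $L^{1/4}$;
- both the maximum (3) and $\hat\theta$ are within $L^{1/4}$ of $\theta$.

For every $j$ we have the identity

$$F_j=u_j(x)+\bar\rho\big(\langle b_j,W\rangle-|b_j|\sqrt{2sL}\big).\tag{EC.4}$$

It follows that $u_J(x)\ge\hat\theta-5L^{1/4}$. Hence $\psi(u_J(x))=1$ for large $M$.

It remains to show that $Q_{z^k(x)}(d_J^k)\le\eta$ with high probability. This is trivial for $k=0$. Assume that the gate equals one at stage $k$ with high probability. Condition on $\hat\theta$ and on the anchors through stage $k$.

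Each $u_j$ is 1-Lipschitz in $x$. By Lemma EC.3 and induction, the functions $Lz_j^{k+1}(x)$ are $2^{NK}\sqrt L$-Lipschitz. Each set $\{x:J(x)=j\}$ is convex.

Write $p_j=\Pr(J=j)$. The probability that no simulated pilot shares the real pilot's target is $\sum_jp_j(1-p_j)^{M^2}\le1/M$. Otherwise, given $J=j$, the pilots $x$ and $x^j$ are independent draws from the same conditioned Gaussian law.

Apply Lemma 1 to both logarithms in (5). The two vectors

$$v=H_{z^{k+1}(x)}a_J,\qquad v'=H_{z^{k+1}(x^J)}a_J$$

then have mean squared distance at most $8\cdot4^{NK}/(\delta^2L)$ on this event. So $|v-v'|\le\frac12L^{-1/4}$ with high probability.

By Lemma EC.3, $v$ lies in the ball used to define $d_J^{k+1}$. Projection onto that ball is nonexpansive, so $|d_J^{k+1}-v|\le|v'-v|$. Since $\sqrt{Q_z}$ is a norm dominated by the Euclidean norm,

$$\sqrt{Q_{z^{k+1}(x)}(d_J^{k+1})}\le M^{-\delta/2}+\tfrac12L^{-1/4}\le\sqrt\eta.$$

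This completes the induction and proves (EC.3).

**(b) The real design follows the ideal one.** Let $\mathcal D_k=\{j:g_{\hat z^k}(d_j,\eta)>0\}$, a set that contains $\mathcal C_k$. For $j\in\mathcal D_k$, step 1 of the algorithm gives

$$Q_{\hat z^k+\delta}(d_j)\le\eta,\qquad|P_{V_k^\perp}d_j|^2\le2\eta.\tag{EC.5}$$

By (G4) and (G1), with high probability,

$$|\hat u_j^k-u_j^k(x)|\le3\sqrt{\eta L}\quad\text{for all }j\in\mathcal D_k.\tag{EC.6}$$

For $j\notin\mathcal D_k$, the real gate is zero whatever the value of $\hat u_j^k$. For those $j$ we may replace $\hat u_j^k$ by $u_j^k(x)$ without changing the gates or the update. Lemma EC.3 and induction now give

$$\|\hat z^k-z^k(x)\|_\infty\le3\cdot2^{Nk}\sqrt\eta=o(1).$$

The real and ideal gates therefore differ by $o(1)$. By (EC.3), $J\in\mathcal C_k$ at every stage with high probability. At stage $K-2$ the pivot threshold is $\tau_K=0$, so the algorithm stops by then. This proves assertion (a) of the proposition.

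Every candidate has $\hat u_j>\hat\theta-2\delta\sqrt L$. Since $2\delta<\sqrt\kappa$, (EC.6) implies that for large $M$,

$$u_j(x)\ge\theta-\sqrt{\kappa L}\quad\text{for all }j\in\mathcal C_k.\tag{EC.7}$$

With high probability, $|\langle b_j,W\rangle|\le2|b_j|\sqrt L$ for every $j$. Assertion (b) follows from (EC.4), (EC.7), $|b_j|^2\le\tau_k$ and $\kappa\le\tau_k$.

**(c) One pivot has a large deficit.** Suppose that stage $k$ produces $n$ pivots, and write $V=V_k$. Let $e_l$ be the component of $a_{j_l}$ orthogonal to $V$ and to the earlier pivots. The $e_l$ are orthogonal, are determined by the history, and satisfy $|e_l|^2\ge\tau_{k+2}$.

Since $\langle a_{j_l},e_l\rangle=|e_l|^2$, (EC.5) gives

$$|b_{j_l}-e_l|^2=|b_{j_l}|^2-|e_l|^2+2\langle d_{j_l},e_l\rangle\le2\kappa+2\sqrt{2\eta}\le3\kappa.$$

Write $b_{j_l}=P_Vb_{j_l}+f_l+e_l$ with $f_l\in V^\perp$. Both $P_Vb_{j_l}$ and $f_l$ have squared norm at most $3\kappa$. We bound the three terms in turn.

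First, apply (G4) to $-\sqrt{L/\kappa}\,b_j$ and use Markov's inequality. With probability at least $1-1/M$, every $j$ satisfies

$$-\langle P_Vb_j,W\rangle\le\tfrac12\sqrt{L/\kappa}\,|P_Vb_j|^2+2\sqrt{\kappa L}.$$

For a pivot, the right side is at most $3.5\sqrt{\kappa L}$.

Second, by (G1) and (G4), with high probability every $l$ satisfies $\langle f_l,W\rangle\ge-3.5\sqrt{\kappa L}$.

Third, with high probability some $l$ satisfies

$$\langle e_l,W\rangle\ge|e_l|\sqrt{2s'L}-L^{1/4}.$$

This is trivial if some $e_l$ is zero. Otherwise it follows from (G1) and (G2), because the normalized variables are conditionally independent standard Gaussians.

For this last $l$, we also have $|e_l|\ge|b_{j_l}|-\sqrt{3\kappa}$. Adding the three bounds gives

$$\langle b_{j_l},W\rangle-|b_{j_l}|\sqrt{2sL}\ge\sqrt{\tau_{k+2}L}\,(\sqrt{2s'}-\sqrt{2s})-10\sqrt{\kappa L}$$

for large $M$. Together with (EC.4) and (EC.7), this proves assertion (c).

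**(d) The number of tests.** Let $m_k$ be the number of tests through stage $k$, with $m_{-1}=0$. Let $\Omega_k=\sum_jM^{\hat z_j^k}$.

Suppose that stage $k\le K-3$ does not stop. Let $V'$ be the span of $V_k$ and the pivots. Then $\dim V'\le m_k+n$, and every candidate has $|P_{V'^\perp}a_j|^2<\tau_{k+2}$.

Consider a step of (4) with current vector $y$. A module $j$ whose weight increases is a candidate with $Q_y(a_j)>\tau_{k+1}$. Put $v_j=G_ya_j$. Then

$$\tau_{k+2}>|P_{V'^\perp}a_j|^2\ge2\langle P_{V'^\perp}a_j,v_j\rangle-|v_j|^2\ge Q_y(a_j)-2|P_{V'}v_j|.$$

Hence $|P_{V'}v_j|>\kappa/2$. On the other hand,

$$\sum_jM^{y_j}|P_{V'}v_j|^2=\operatorname{tr}(P_{V'}G_yS_yG_y)\le\tfrac14\dim V'.$$

So the modules whose weights increase have total weight at most $K^2(m_k+n)$. Each of these weights grows by a factor of at most $M^\delta$. Therefore

$$\Omega_{k+1}\le M^{4\delta}\big(\Omega_k+NK^2(m_k+n)\big),\qquad m_k\le m_{k-1}+8LM^\delta\Omega_k.$$

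For large $M$, the quantity $\Omega_k+m_{k-1}+n$ thus grows by a factor of at most $M^{6\delta}$ per stage. It starts at $1+n\le3M^{s'}$. At the final stage,

$$m_k+n\le3M^{s'+6\delta(K-1)}\le M^{s'+6\kappa}.\qquad∎$$

## EC.4. Proofs of Theorems 2 and 3

### EC.4.1. The upper bound in Theorem 2

We may assume $\epsilon<\rho^2$. Set

$$s=1-\rho^2,\quad s'=s+\epsilon/4,\quad h=\tfrac13c_0r\sqrt{\epsilon/2},\quad\tau_*=h^4/50.$$

Since $r\le2$, we have $h\le1$. Choose $K$ so large that

$$6\kappa\le\epsilon/4,\qquad2\kappa\le\tau_*,\qquad\bar\rho\sqrt{\tau_*}(\sqrt{2s'}-\sqrt{2s})\ge12\sqrt\kappa.$$

Run Algorithm 2. Here $J=I$ and $\theta=\mathbb E\max_jF_j$.

If the stopping stage had $\tau_{k+2}\ge\tau_*$, Proposition 1(c) would give a deficit of at least $\theta+\sqrt{\kappa L}$. By (G2), such a deficit exists with probability $o(1)$. Hence $\tau_k\le2\tau_*$ with high probability. Assertions (a) and (b) then give

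$$I\in\mathcal C_k\subseteq\mathcal N:=\{j:F_j\ge\theta-h^2\sqrt L\}.$$

We next bound $|\mathcal N|$. Let $F^+=\max_j(F_j+h\langle a_j,\Gamma\rangle)$. Condition on a pilot with $|\mathcal N|>M^{\epsilon/2}$. By separation, (G3) and (G2), with probability at least $3/4$,

$$F^+\ge\theta-h^2\sqrt L+hc_0r\sqrt{\epsilon L/2}-2=\theta+2h^2\sqrt L-2.$$

Unconditionally, $F^+$ has mean at most $\theta+h^2\sqrt L$ by (G5), and variance at most 2. Chebyshev's inequality gives $\Pr(|\mathcal N|>M^{\epsilon/2})=o(1)$.

Now test all of $\mathcal C_k$ whenever $|\mathcal C_k|\le M^{\epsilon/2}$. The resulting policy uses at most $2M^{s+\epsilon/2}$ tests and finds the weakest module with probability $1-o(1)$.

Apply Theorem 1 with accuracy $1/L$. Its overhead is polylogarithmic in $M$, so $\lceil M^{s+\epsilon}\rceil$ tests suffice for Algorithm 1. ∎

### EC.4.2. The upper bound in Theorem 3

We first obtain an additive bound. Fix $s_0\le1-\rho^2$ and run Algorithm 2 with both exponents equal to $s_0$. Then test the pivots and a module $j_0$ that maximizes $\nu_j$.

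We have $\theta-\nu_{j_0}\le\sqrt{2L}$ and $\operatorname{Var}F_{j_0}\le1$. By Cauchy–Schwarz, the failure event in Proposition 1 contributes $o(\sqrt L)$ to the expected shortfall. For large $M$, therefore,

$$\mathbb E\max_{j\in S}F_j\ge\Theta(c(\rho,s_0))-12\sqrt{\kappa L}.\tag{EC.8}$$

This policy uses at most $M^{s_0+6\kappa}+1$ tests and $K$ rounds.

We now replace the error by a multiple of $w$. Put $\gamma=\epsilon^2/4$. By (1), lowering $s$ by at most $\gamma$ lowers $c(\rho,s)$ by at most $\sqrt\gamma=\epsilon/2$.

If $s<\gamma$, test the module with the largest value of $\nu_j+\rho\langle a_j,X\rangle$. Its expected deficit is $\Theta(\rho)=\Theta(c(\rho,0))$, and (G5) gives the result.

Otherwise put $s_0=\min(s-\gamma,1-\rho^2)$ and $c'=c(\rho,s_0)\ge c-\epsilon/2$. Select $\lceil M^{\gamma/2}\rceil$ vectors $a_j$, each time taking one farthest from those already selected.

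Let $\varrho$ be the largest distance from any $a_j$ to the selected set. The selected vectors are at pairwise distance at least $\varrho$, so (G3) gives

$$\varrho\le\frac{w/\sigma}{c_0\sqrt{\gamma L/2}}.$$

Test the selected modules, and let $V$ be their span. If $\varrho=0$, all scores are now known, and one more test finds the weakest module.

Otherwise, condition on $P_VX$ and $P_VW$. What remains is an instance with vectors $P_{V^\perp}a_j$ of norm at most $\varrho$. Rescale it, apply (EC.8), and average. The expected largest tested deficit is at least

$$\mathbb E\max_j\big(\nu_j+\langle a_j,P_V\Gamma\rangle+c'\langle a_j,P_{V^\perp}\Gamma\rangle\big)-12\varrho\sqrt{\kappa L}.$$

The first term is at least $\Theta(c')$. To see this, represent $P_V\Gamma$ as $c'$ times a standard Gaussian on $V$ plus independent centered noise, and apply Jensen's inequality to the noise.

Choose $K=O(\epsilon^{-4})$ so that $12\sqrt{2\kappa/\gamma}\le c_0\epsilon/2$ and $6\kappa\le\gamma/2$. By (G5), the expected largest tested deficit is at least $\Theta(c)-\epsilon w/\sigma$.

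For large $M$, the number of tests is at most

$$\lceil M^{\gamma/2}\rceil+M^{s-\gamma/2}+1\le M^s,$$

and there are at most $K+1$ rounds. Multiplying by $-\sigma$ gives the stated bound. ∎

### EC.4.3. The lower bounds

Let $F_j=\rho X_j+\bar\rho W_j$ with independent standard coordinates. If $s\ge1-\rho^2$, then $c=1$ and Theorem 3(2) is immediate. Assume $s<1-\rho^2$, and put $\alpha=\sqrt{1-s}$ and $\beta=\sqrt s$.

Under any policy, the values $W_j$ at successive new tests are independent standard Gaussians. By (G1), with probability at least $1-e^{-t^2/2}$, every tested $j$ satisfies

$$W_j\le\beta\sqrt{2L}+t,\qquad\alpha X_j+\beta W_j\le\sqrt{2L}+t.$$

Write $(\rho,\bar\rho)=p_1(\alpha,\beta)+p_2(0,1)$. The coefficients $p_1=\rho/\alpha$ and $p_2=\bar\rho-\rho\beta/\alpha$ lie in $[0,1]$, and $p_1+p_2\beta=c$. Hence

$$\Pr\Big(\max_{j\in S}F_j>c\sqrt{2L}+2t\Big)\le e^{-t^2/2}.\tag{EC.9}$$

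Integration gives $\mathbb E\max_{j\in S}F_j\le c\sqrt{2L}+3$. Since $w/\sigma\ge\sqrt{2L}-C$, Theorem 3(2) follows.

For fixed $s<1-\rho^2$ we have $c<1$, while $\max_jF_j/\sqrt{2L}\to1$ in probability. Thus (EC.9) also proves Theorem 2(2).

Finally, (G5) gives $R_c-R_1\le(1-c)w$, with equality for equal means. For independent, identically distributed scores, $\sigma/w\to0$. Combining these facts with the two bounds of Theorem 3 proves the minimax formula. ∎

## EC.5. Proof of Theorem 4

Choose $r\in(0,1)$ so small that $9r^{1-s}\le\bar\rho/2$. Let $\{a_j\}$ be a maximal $r$-separated subset of the unit sphere in $\mathbb R^D$, and take $\nu=0$. A volume comparison gives $M\le(3/r)^D$, and $M\to\infty$ as $D\to\infty$.

Put $Z=\rho X+\bar\rho W$. Maximality of the set gives

$$(1-r^2/2)|Z|\le\max_jF_j\le|Z|.$$

Also, $|Z|/\sqrt D\to1$ in mean square.

If $F_j\ge(1-r^2)\sqrt D$ and $|Z|^2\le(1+r^2)D$, then $|Z-\sqrt D\,a_j|^2\le3r^2D$. This ball has volume at most $(6\pi er^2)^{D/2}$. Given $X$, the density of $Z$ is at most $(2\pi\bar\rho^2)^{-D/2}$. The conditional probability of the ball is therefore at most $(3r/\bar\rho)^D$.

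A single-round design chooses $S$ independently of $W$. A union bound over its at most $(3/r)^{sD}$ modules gives

$$\Pr\Big(\max_{j\in S}F_j\ge(1-r^2)\sqrt D\Big)\le(9r^{1-s}/\bar\rho)^D+o(1)=o(1).$$

The true maximum exceeds $(1-r^2)\sqrt D$ with probability $1-o(1)$. So the design finds the weakest module with probability $o(1)$.

Since every $F_j\le|Z|$, we also have $\mathbb E\max_{j\in S}F_j\le(1-r^2+o(1))\sqrt D$. Finally,

$$(1-r^2/2-o(1))\sqrt D\le w/\sigma\le\sqrt D,$$

which gives the regret bound. ∎
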